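\documentclass[11pt,a4paper]{article}
\usepackage[left=3cm,right=3cm,top=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\HH}{\widetilde{\mathcal H}}
\newcommand{\HN}{\overline{\mathcal H}}
\newcommand{\UF}{\mathcal{UF}}
\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\Rel}{\mathrm{Rel}}
\newcommand{\env}{\mathrm{env}}
\newcommand{\Inc}{\mathrm{Inc}}
\newcommand{\pos}{\mathrm{pos}}

\begin{document}

\title{The Hereditarily Horn Non-Clausal Knowledge Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Horn non-clausal (Horn-NC) formulas of Imaz are defined by a restriction on signs, which makes each of their sub-formulas equivalent to a Horn formula. We ask whether this semantic property alone makes consistency tractable, and call the formulas in negation normal form that have it \emph{hereditarily Horn}. The answer is yes for trees and, unless $\mathrm{NP}=\mathrm{RP}$, no for directed acyclic graphs (DAGs).

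\emph{Firstly,} local unit-resolution with one factoring rule decides the consistency of hereditarily Horn trees. Such a tree of size $s$ has a Horn encoding, with auxiliary variables, of size $O(s\log s)$. The inconsistency degree of a possibilistic base of such trees is computable in time $O(s\log s)$.

\emph{Secondly,} some hereditarily Horn trees of size $s$ are equivalent only to Horn-NC trees of size $2^{s^{\Omega(1)}}$.

\emph{Thirdly,} the consistency of hereditarily Horn DAGs is polynomial if and only if unambiguous satisfiability is. Unconditionally, some of these DAGs need Horn encodings of size $2^{s^{\Omega(1)}}$. If $\mathrm{NP}\neq\mathrm{RP}$, then Horn and dual Horn are the only closure properties under idempotent Boolean operations for which trees are tractable and DAGs are not.

\smallskip
\noindent{\bf Keywords:} \emph{Horn; Non-Clausal; Possibilistic Logic; Unit-Resolution; Tractability; Succinctness; Monotone Circuits.}
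\end{abstract}

\section{Introduction}

Possibilistic logic attaches certainty weights to propositional formulas. Its deduction problems reduce to computing one number, the inconsistency degree of a base \cite{DLP}. This task is intractable in general and polynomial for Horn clauses \cite{Lang}. Since knowledge is seldom written as clauses, Imaz \cite{ImazP,ImazH} introduced the Horn non-clausal (Horn-NC) formulas. They nest conjunctions and disjunctions freely, provided that in each disjunction at most one disjunct contains positive literals. He showed that the class $\HN_\Sigma$ of possibilistic Horn-NC bases is tractable, with an estimate of $O(s^5)$ for bases of size $s$, and noted that his approach covers DAGs as well as trees.

Every sub-formula of a Horn-NC formula is equivalent to a Horn formula. The restriction on signs is only one way to obtain this property. For instance, in prefix notation,
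\begin{equation}\label{eq:phi1}
\varphi_1=(\vee\ \ \{\wedge\ P\ (\vee\ \neg P\ Q)\}\ \ \{\wedge\ Q\ \neg R\}\,)
\end{equation}
is not Horn-NC, although both disjuncts are Horn and $\varphi_1\equiv\{\wedge\ Q\ (\vee\ P\ \neg R)\}$. On the other hand, it is too weak to ask only that the \emph{whole} formula be equivalent to a Horn formula. Every formula with at most one model qualifies, and satisfiability stays hard for those \cite{VV}. Between these two conditions lies our question:
\begin{quote}
\emph{Is reasoning tractable when all we know is that every sub-formula is equivalent to some Horn formula?}
\end{quote}
We call such formulas \emph{hereditarily Horn}, and write $\HH$ for their class and $\HH_\Sigma$ for the corresponding bases. One cannot simply compute the equivalent Horn formulas bottom-up, because they can be exponentially large. Our answer has three parts.

{\bf Firstly,} trees are tractable. Local unit-resolution appears in \cite{ImazP} as an optional shortcut. We show that, together with the factoring of a common literal out of a disjunction, it is complete for $\HH$ (Theorem~\ref{th:calculus}). We also give a translation with auxiliary variables that maps each member of $\HH$ of size $s$ to Horn clauses of total size $O(s\log s)$ (Theorem~\ref{th:encoding}). It yields the inconsistency degree of the bases in $\HH_\Sigma$ in time $O(s\log s)$ (Theorem~\ref{th:find}). Recognizing $\HH$ is coNP-complete, but the algorithm does not need to do so: it checks its own answer, and outside the class it can only report failure or answer correctly.

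{\bf Secondly,} this does not follow by rewriting into Horn-NC form. A single disjunction that violates the restriction on signs can force every equivalent Horn-NC tree to have size $2^{s^{\Omega(1)}}$ (Theorem~\ref{th:succinct}).

{\bf Thirdly,} the answer changes when sub-formulas are shared. The consistency of hereditarily Horn DAGs is polynomial if and only if unambiguous satisfiability is (Theorem~\ref{th:usat}). Under the randomized Strong Exponential Time Hypothesis, unfolding the DAG is essentially optimal (Corollary~\ref{cor:seth}). With no hypothesis at all, these DAGs can require Horn encodings of size $2^{s^{\Omega(1)}}$ (Theorem~\ref{th:daglower}). We also settle the analogous question for every closure property given by idempotent Boolean operations (Theorem~\ref{th:post}).

The hardness proof has a possibilistic reading. Consider bases with pairwise distinct weights that are equivalent to a Horn base. Their inconsistency degree is polynomial when the weighted formulas are clauses (Proposition~\ref{pr:clausal}). It is as hard as unambiguous satisfiability when they may be disjunctions of conjunctions of at most two literals. So here, unless $\mathrm{NP}=\mathrm{RP}$, tractability does not survive the step from clausal to non-clausal form.

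Section~\ref{sec:back} gives background. Section~\ref{sec:class} defines $\HH_\Sigma$. Section~\ref{sec:calc} presents the calculus and the encoding, Section~\ref{sec:ex} illustrates them and Section~\ref{sec:correct} proves them correct. Section~\ref{sec:dag} treats DAGs. Sections~\ref{sec:related} and~\ref{sec:concl} discuss related work and conclude. Section~\ref{sec:app} contains the deferred proofs.

\section{Non-Clausal and Possibilistic Logic}\label{sec:back}

\subsection{Formulas}

We use the notation of \cite{ImazP}. A \emph{formula} is a tree built from literals and the constants $\bot,\top$ by conjunctions $\{\wedge\ \varphi_1\ldots\varphi_k\}$ and disjunctions $(\vee\ \varphi_1\ldots\varphi_k)$. We identify $(\vee)$ with $\bot$ and $\{\wedge\}$ with $\top$. The \emph{size} of a formula is its number of nodes. When sub-formulas may be shared we always say \emph{DAG}, and the size counts nodes and arcs.

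An interpretation is a subset of a finite set $\mathcal P$ of propositions, and $\Mod(\varphi)$ is the family of models of $\varphi$. A family is \emph{closed} if it contains the intersection of any two of its members. The smallest closed family containing $\mathcal M$ is denoted $\env(\mathcal M)$; it consists of the intersections of one or more members of $\mathcal M$. A formula is equivalent to a conjunction of Horn clauses iff its models form a closed family \cite{McKinsey,Horn}. We then call it \emph{semantically Horn}.

\begin{definition}[\cite{ImazP}]
A formula or DAG is \emph{negative} if it contains no positive literal. A formula is \emph{Horn-NC} if none of its disjunctions has two non-negative disjuncts. $\HN$ is the class of Horn-NC formulas.
\end{definition}

Distributing $\vee$ over $\wedge$ turns a Horn-NC formula into a conjunction of Horn clauses \cite{ImazP}. Every subset of a model of a negative formula is again a model. Hence:
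\begin{equation}\label{eq:fact}
\text{if $\nu$ is negative and $\mathcal M$ is closed, then $\Mod(\nu)\cup\mathcal M$ is closed.}
\end{equation}

\begin{definition}
A \emph{Horn encoding} of a family $\mathcal M\subseteq 2^{\mathcal P}$ is a set $E$ of Horn clauses, over $\mathcal P$ and auxiliary variables, such that $\mathcal M=\{Y\cap\mathcal P: Y\models E\}$.
\end{definition}

\subsection{Bases}

A \emph{base} $\Sigma$ is a finite set of pairs $\langle\varphi:\alpha\rangle$ with $\alpha\in(0,1]$. Its size is the total size of its formulas. The \emph{cuts} $\Sigma_{\ge\alpha}$ and $\Sigma_{>\alpha}$ are the conjunctions of the formulas of weight $\ge\alpha$ and $>\alpha$, respectively. The \emph{inconsistency degree} $\Inc(\Sigma)$ is the largest $\alpha$ for which $\Sigma_{\ge\alpha}$ is inconsistent, or $0$ if there is none.

Two bases are \emph{equivalent} if they induce the same possibility distribution, that is, if their $\alpha$-cuts are equivalent for all $\alpha$. Thus a base is equivalent to a base of Horn clauses iff all its cuts are semantically Horn. Running times refer to a RAM that compares weights in unit time.

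\subsection{Double-Rail Notation}\label{sec:rail}

Our lower bounds use pairs of propositions $z_j,z_j'$, $1\le j\le m$, and the negative formulas
\[
U_k=(\vee\ \{\wedge\ \neg z_1\ \neg z_1'\}\ \ldots\ \{\wedge\ \neg z_k\ \neg z_k'\}),\qquad U_0=\bot .
\]
An interpretation is \emph{complete} if it falsifies $U_m$.

Let $F$ be a Boolean circuit with inputs $y_1,\ldots,y_m$. Push its negations to the inputs, replace the literal $y_j$ by $\neg z_j'$ and the literal $\neg y_j$ by $\neg z_j$, and conjoin all clauses $(\vee\ \neg z_j\ \neg z_j')$. The result $N_F$ is a negative DAG of linear size, and a conjunction of negative clauses if $F$ is clausal. A complete interpretation satisfies $N_F$ iff it contains exactly one proposition of each pair and the values of $z_1,\ldots,z_m$ satisfy $F$.

\section{The Hereditarily Horn Class: $\HH_\Sigma$}\label{sec:class}

\subsection{Definition of $\HH$ and $\HH_\Sigma$}

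\begin{definition}
A formula or DAG is \emph{hereditarily Horn} if the sub-formula at each of its nodes is semantically Horn. $\HH$ is the class of hereditarily Horn formulas, and $\HH_\Sigma$ is the class of bases whose formulas all belong to $\HH$.
\end{definition}

By (\ref{eq:fact}) and induction, $\HN\subseteq\HH$, and (\ref{eq:phi1}) shows that the inclusion is strict. We shall work with a second semantics, which is defined for all formulas.

\begin{definition}
The \emph{relaxation} $\Rel(\varphi)$ is $\Mod(\varphi)$ for literals and constants, and
\[
\Rel(\{\wedge\ \varphi_1\ldots\varphi_k\})=\bigcap_i\Rel(\varphi_i),\qquad
\Rel((\vee\ \varphi_1\ldots\varphi_k))=\env\Big(\bigcup_i\Rel(\varphi_i)\Big).
\]
A formula is \emph{exact} if $\Rel(\varphi)=\Mod(\varphi)$.
\end{definition}

\subsection{Properties of the Class $\HH$}

\begin{lemma}\label{le:rel}
$\Rel(\varphi)$ is closed and contains $\Mod(\varphi)$. Every $\varphi\in\HH$ is exact.
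\end{lemma}

\begin{proof}
By induction on $\varphi$. In a hereditarily Horn formula, the union formed at a disjunction is already closed, so $\env$ adds nothing.
\end{proof}

\begin{theorem}\label{th:succinct}
There are formulas in $\HH$ of arbitrarily large size $s$, each a disjunction of two Horn-NC formulas, for which every equivalent Horn-NC formula has size $2^{s^{\Omega(1)}}$.
\end{theorem}

\begin{proposition}\label{pr:recog}
Deciding whether a formula belongs to $\HH$ is coNP-complete.
\end{proposition}

Both statements are proved in Section~\ref{sec:app}.

\section{The Calculus $\UF$ and the Horn Encoding}\label{sec:calc}

\subsection{Local Unit-Resolution with Factoring}

Below, $\ell$ is a literal, $\neg\ell$ is its complement, and $\Pi,\Pi_i$ are lists of formulas. The order of the arguments of a connective is ignored.

\begin{definition}
The calculus $\UF$ rewrites any sub-formula by the following rules.
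\begin{itemize}
\item \underline{Simp}: delete a disjunct $\bot$ or a conjunct $\top$; replace a conjunction having a conjunct $\bot$ by $\bot$, and a disjunction having a disjunct $\top$ by $\top$; remove a unary connective; merge a connective into an equal parent connective.
\item \underline{LUR}: in $\{\wedge\ \ell\ \Pi\}$, if $\neg\ell$ occurs in $\Pi$, replace all its occurrences there by $\bot$.
\item \underline{Fact}: if $k\ge2$ and $\neg\ell$ occurs in no $\Pi_i$, rewrite
\[
\frac{(\vee\ \{\wedge\ \ell\ \Pi_1\}\ \ldots\ \{\wedge\ \ell\ \Pi_k\})}
{\{\wedge\ \ell\ \ (\vee\ \{\wedge\ \Pi_1\}\ \ldots\ \{\wedge\ \Pi_k\})\,\}}\,,
\]
where a disjunct $\ell$ is read as $\{\wedge\ \ell\}$.
\end{itemize}
\end{definition}

LUR and Simp are variants of the local unit-resolution and simplification rules of \cite{ImazP}. The only real addition is Fact.

\subsection{The Encoding $E(\varphi)$}

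We now express the same reasoning by Horn clauses. Remove the constants of $\varphi$ and make all connectives binary; this does not change $\Rel(\varphi)$. If a constant is all that remains, the encoding is trivial. Otherwise, for a node $w$ and an ancestor $v$, let $[w,v)$ be the set of nodes on the path from $w$ up to $v$, excluding $v$.

The \emph{skeleton} $T_P$ of a proposition $P$ consists of the root, the leaves labelled $P$ or $\neg P$, and the lowest common ancestors of pairs of these leaves. It is closed under lowest common ancestors. The \emph{$T_P$-parent} of a node of $T_P$ is its nearest proper ancestor in $T_P$. We use three kinds of variables:
\begin{itemize}
\item $f_v$ for each node $v$, read ``$v$ fails'';
\item $o_u$ for each node $u$ other than the root, read ``the arc above $u$ is open'';
\item $P_v$ for each $v\in T_P$, read ``$P$ is known at $v$''. At the root, this variable is $P$ itself.
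\end{itemize}

\begin{definition}\label{de:enc}
$E(\varphi)$ consists of the following Horn clauses.
\begin{enumerate}
\item[(a)] $\neg f_v$ for the root $v$.
\item[(b)] $P_v$ for each leaf $v$ labelled $P$, and $P_v\to f_v$ for each leaf $v$ labelled $\neg P$.
\item[(c)] For each node $v$ with children $u,u'$, taken in both orders: $o_u$ and $f_u\to f_v$ if $v$ is a conjunction; $f_{u'}\to o_u$ and $f_u\wedge f_{u'}\to f_v$ if $v$ is a disjunction.
\item[(d)] For each $w\in T_P$ with $T_P$-parent $v$: \ $P_v\to P_w$ \ and \ $P_w\wedge\bigwedge_{t\in[w,v)}o_t\to P_v$.
\item[(e)] For each disjunction $v\in T_P$ with two $T_P$-children $w,w'$, lying in the subtrees of its children $u,u'$ respectively: \ $P_w\wedge P_{w'}\wedge\bigwedge_{t\in[w,u)\cup[w',u')}o_t\to P_v$.
\end{enumerate}
\end{definition}

The conjunctions along paths can be long. The proof of Theorem~\ref{th:encoding} abbreviates them.

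\subsection{Finding $\Inc(\Sigma)$}

The following algorithm accepts an arbitrary base.

\medskip
\noindent{\bf Degree($\Sigma$)}
\begin{enumerate}
\item[(1)] For each $\langle\varphi:\beta\rangle\in\Sigma$, build the abbreviated $E(\varphi)$ with fresh auxiliary variables, and give its clauses the weight $\beta$.
\item[(2)] Add these clauses by decreasing weight while running forward chaining. Let $\alpha$ be the weight at which a contradiction first appears, or $0$ if none does.
\item[(3)] Let $X$ be the set of propositions of $\mathcal P$ derived from the clauses of weight $>\alpha$. If $X\models\Sigma_{>\alpha}$, return $\alpha$. Otherwise report failure.
\end{enumerate}

\section{Illustrative Examples}\label{sec:ex}

\begin{example}
Take $\varphi_1$ from (\ref{eq:phi1}), $\varphi_2=(\vee\ \{\wedge\ \neg Q\ S\}\ \{\wedge\ \neg Q\ \neg P\})$, and the base $\Sigma=\{\langle\varphi_1:.8\rangle,\langle\varphi_2:.6\rangle\}\in\HH_\Sigma$.

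LUR and Simp turn $\varphi_1$ into $(\vee\ \{\wedge\ P\ Q\}\ \{\wedge\ Q\ \neg R\})$. At this point no unit-resolution step is available, local or not. Fact now gives $\{\wedge\ Q\ (\vee\ P\ \neg R)\}$. In the cut $\Sigma_{\ge.6}$, the unit $Q$ reduces $\varphi_2$ to $\bot$. As $\varphi_1$ is consistent, $\Inc(\Sigma)=.6$.

In $E(\varphi_1)$, the proposition $P$ moves up to the left conjunction and down to the leaf $\neg P$, which fails. This opens the arc above the first $Q$, and clause (e) derives $Q$. \qed
\end{example}

\begin{example}
Let $\varphi$ be the conjunction of the four clauses that contain one literal on $P$ and one on $Q$. It is inconsistent, hence semantically Horn, but its clause $(\vee\ P\ Q)$ is not. No rule of $\UF$ applies, and $\Rel(\varphi)=\{\emptyset\}$ over $\{P,Q\}$. On the base $\{\langle\varphi:1\rangle\}$, {\bf Degree} obtains $\alpha=0$ and $X=\emptyset$, and reports failure. \qed
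\end{example}

\section{Correctness of $\UF$ and Polynomiality of $\HH_\Sigma$}\label{sec:correct}

We treat in turn the calculus, the encoding and the algorithm.

\begin{lemma}\label{le:invariant}
Every rule of $\UF$ preserves $\Mod$ and does not enlarge $\Rel$. Hence it maps exact formulas to exact formulas.
\end{lemma}

\begin{proof}
The rules clearly preserve models. The relaxation of a formula depends monotonically on those of its sub-formulas, so it suffices to examine the rewritten sub-formula. Simp leaves its relaxation unchanged, and LUR only replaces leaves by $\bot$.

For Fact, let $\mathcal A_i=\Rel(\{\wedge\ \Pi_i\})$. Let $h$ be the map that changes an interpretation, if necessary, on the proposition of $\ell$ so as to make $\ell$ true. It commutes with intersections. Since $\neg\ell$ does not occur in $\Pi_i$, induction on sub-formulas gives $h(\mathcal A_i)\subseteq\mathcal A_i$. Now let $X$ belong to the relaxation of the new sub-formula. Then $X\models\ell$ and $X=X_1\cap\dots\cap X_p$ with all $X_j\in\bigcup_i\mathcal A_i$. Therefore $X=h(X)=h(X_1)\cap\dots\cap h(X_p)$, and each $h(X_j)$ lies in some $\Mod(\ell)\cap\mathcal A_i$. So $X$ belongs to the relaxation of the old sub-formula.

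The last claim follows because $\Rel$ always contains $\Mod$.
\end{proof}

Let $\pos(\psi)$ be the set of propositions $P$ such that $\psi$ is $P$, or is a conjunction having $P$ as a conjunct.

\begin{lemma}\label{le:normal}
If $\psi\ne\bot$ and no rule of $\UF$ applies to $\psi$, then $\pos(\psi)\in\Rel(\psi)$.
\end{lemma}

\begin{proof}
The case $\psi=\top$ is trivial. Otherwise $\psi$ has no constants, and its connectives alternate and have at least two arguments. As LUR does not apply, every sub-formula $\chi$ satisfies:
\[
(*)\qquad\text{if $P\in\pos(\chi)$, then $\neg P$ does not occur in $\chi$.}
\]
We prove by induction on $\chi$ that $X\in\Rel(\chi)$ whenever $X\supseteq\pos(\chi)$ and no $\neg P$ with $P\in X$ occurs in $\chi$. By $(*)$, this implies the lemma.

For literals the claim is clear. If $\chi$ is a conjunction, each conjunct $\chi_i$ is a literal or a disjunction. So $\pos(\chi_i)\subseteq\pos(\chi)$, and $X\in\Rel(\chi_i)$ by induction.

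Let $\chi=(\vee\ \chi_1\ldots\chi_k)$. By $(*)$ and induction, $X_i=X\cup\pos(\chi_i)$ lies in $\Rel(\chi_i)$. If some $P$ belonged to all the sets $\pos(\chi_i)$, then by $(*)$ the literal $\neg P$ would not occur in $\chi$, and Fact would apply. Hence $X=\bigcap_iX_i\in\Rel(\chi)$.
\end{proof}

\begin{theorem}\label{th:calculus}
Every sequence of $\UF$-steps from a formula $\varphi$ of size $s$ has length $O(s)$. Let $\psi$ be the result of a maximal sequence. If $\varphi\in\HH$, then either $\psi=\bot$ and $\varphi$ is inconsistent, or $\pos(\psi)$ is the least model of $\varphi$.
\end{theorem}

\begin{proof}
LUR and Fact lower the number of literal occurrences and add at most two nodes. Simp lowers the number of nodes and adds no literal. This bounds the length.

By Lemmas~\ref{le:rel} and~\ref{le:invariant}, $\psi$ is exact and equivalent to $\varphi$. If $\psi\neq\bot$, then $\pos(\psi)$ is a model by Lemma~\ref{le:normal}, and every model of $\psi$ contains it.
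\end{proof}

\noindent{\bf Remark.} The rules do not distinguish positive from negative literals. So $\UF$ also decides the consistency of every formula that becomes hereditarily Horn when some propositions are complemented, without being told which ones.

\begin{theorem}\label{th:encoding}
For every formula $\varphi$ of size $s$, $E(\varphi)$ is a Horn encoding of $\Rel(\varphi)$, and so of $\Mod(\varphi)$ if $\varphi\in\HH$. An abbreviated version of size $O(s\log s)$, encoding the same family, can be built in time $O(s\log s)$.
\end{theorem}

\begin{proof}
Write $\Rel(v)$ for the relaxation of the sub-formula at node $v$.

\smallskip
$\bullet$ \emph{Every $X\in\Rel(\varphi)$ extends to a model of $E(\varphi)$.} Add a symbol $\infty$ that lies above all interpretations, contains every proposition and is neutral for $\cap$. We define $X_v\in\Rel(v)\cup\{\infty\}$ from the top down. At the root, $X_v=X$. For a child $u$ of $v$, let $X_u$ be the least member of $\Rel(u)$ containing $X_v$, or $\infty$ if there is none.

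Let $v$ have children $u,u'$. If $v$ is a conjunction, then $X_u=X_{u'}=X_v$. If $v$ is a disjunction, then $X_u\cap X_{u'}=X_v$. This is clear for $X_v=\infty$. Otherwise $X_v$ is an intersection of members of $\Rel(u)\cup\Rel(u')$, and each of them contains $X_u$ or $X_{u'}$.

Make $f_v$ true iff $X_v=\infty$, make $P_v$ true iff $P\in X_v$, and make $o_u$ true iff $X_u=X_v$ for the parent $v$ of $u$. Clauses (a) and (b) hold by construction. Clauses (c), (d) and (e) follow from the identities just proved.

\smallskip
$\bullet$ \emph{Every model of $E(\varphi)$ restricts to a member $X$ of $\Rel(\varphi)$.} Let $u$ be a node other than the root. If its subtree meets $T_P$, it has a unique highest node $w\in T_P$. Say that $u$ \emph{receives} $P$ if this $w$ exists, $P_w$ is true, and $o_t$ is true for all $t\in[w,u)$. Let $K_v$ consist of $X$ and of the propositions received by $v$ or by its ancestors. We establish three facts.

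(i) \emph{For $v\in T_P$, $P\in K_v$ iff $P_v$ is true.} If $P_v$ is true, then $v$ is the root or receives $P$. Conversely, if $P\in K_v$, then $P_w$ is true for some $w\in T_P$ that equals $v$ or is an ancestor of $v$. The first clauses of (d) give $P_v$.

(ii) \emph{If $u$ is a child of $v$ and $o_u$ is true, then $K_u=K_v$.} Let $u$ receive $P$ through $w$. If $v\in T_P$, then $v$ is the $T_P$-parent of $w$, and (d) gives $P_v$. If $v\notin T_P$, then $w$ is also the highest node of $T_P$ below $v$, so $v$ receives $P$. In both cases $P\in K_v$.

(iii) \emph{If $v$ is a disjunction with children $u,u'$, then $K_u\cap K_{u'}=K_v$.} If both children receive $P$, then $v\in T_P$ and (e) gives $P_v$.

We now show, from the leaves up, that $K_v\in\Rel(v)$ whenever $f_v$ is false. For leaves this follows from (b) and (i). At a conjunction, (c) shows that neither child fails and that both arcs are open, so (ii) applies. At a disjunction, (c) shows that at most one child fails. If none does, we use (iii). If one does, the arc above the other is open and we use (ii). At the root, (a) gives $X\in\Rel(\varphi)$.

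\smallskip
$\bullet$ \emph{Size and time.} A proposition with $c\ge1$ occurrences has $|T_P|\le2c$, so there are $O(s)$ clauses. Introduce variables $o_{u,i}$ for the $2^i$ consecutive arcs above $u$, where these exist. Put $o_{u,0}=o_u$, and add the clauses $o_{u,i}\wedge o_{u',i}\to o_{u,i+1}$, where $u'$ is the $2^i$-th ancestor of $u$. Split each path in (d) and (e) into $O(\log s)$ such segments and use their variables instead.

The new clauses entail the old ones. Conversely, a model of the old ones extends to the new ones by giving $o_{u,i}$ the value of the conjunction it stands for. So the encoded family is unchanged.

The table of $2^i$-th ancestors takes time $O(s\log s)$ and gives each lowest common ancestor in time $O(\log s)$. The skeleton $T_P$ is obtained from the lowest common ancestors of consecutive occurrences of $P$ in left-to-right order. This gives the time bound.
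\end{proof}

\begin{theorem}\label{th:find}
On any base $\Sigma$ of size $s$, {\bf Degree} runs in time $O(s\log s)$, and any value it returns equals $\Inc(\Sigma)$. If $\Sigma\in\HH_\Sigma$, it does not report failure.
\end{theorem}

\begin{proof}
The auxiliary variables of different formulas are disjoint. So the clauses that come from a cut encode the intersection of the relaxations of its formulas, which contains the models of the cut. Hence $\Inc(\Sigma)\ge\alpha$. If $X\models\Sigma_{>\alpha}$, then also $\Inc(\Sigma)\le\alpha$.

The set $X$ is the restriction of the least model of the clauses of weight $>\alpha$. So $X\in\Rel(\varphi)$ for every $\varphi$ of weight $>\alpha$. If $\Sigma\in\HH_\Sigma$, Lemma~\ref{le:rel} gives $X\models\Sigma_{>\alpha}$.

Sorting the weights and building the clauses take time $O(s\log s)$. Forward chaining with one counter per clause \cite{DG} takes total time linear in the size of the clauses, also when they are added one by one. Step (3) takes linear time.
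\end{proof}

\section{Hereditarily Horn DAGs and Bases with Horn Cuts}\label{sec:dag}

The encoding gives each node one context $X_v$. A shared node can have exponentially many contexts, and this section shows that the obstacle is real. An algorithm for a semantically defined class is only required to be correct on that class. USAT denotes satisfiability for clausal formulas with at most one model. If USAT is polynomial, then $\mathrm{NP}=\mathrm{RP}$ \cite{VV}.

\subsection{Adding Positive Clauses while Remaining Horn}

We use the notation of Section~\ref{sec:rail}. The next lemma imposes all the non-Horn clauses $(\vee\ z_k\ z_k')$ in such a way that every intermediate result is semantically Horn.

\begin{lemma}\label{le:stair}
Let $N$ and $D$ be negative DAGs. Suppose that whenever two complete models of $N$ differ on some $z_j$ or $z_j'$, their intersection satisfies $D$. Put $\theta_k=(\vee\ D\ U_{k-1}\ z_k\ z_k')$. Then:
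\begin{enumerate}
\item[(1)] $\{\wedge\ N\ \theta_m\ldots\theta_{k+1}\}$ is semantically Horn for $0\le k\le m$.
\item[(2)] One can build in polynomial time a hereditarily Horn DAG $G_0$ whose models are the models of $N$ that are complete or satisfy $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) An interpretation falsifies $\theta_j$ iff it falsifies $D$ and $j$ is the first index for which $z_j$ and $z_j'$ are both false. So the models of the conjunction are the models of the negative DAG $\nu=\{\wedge\ N\ (\vee\ D\ U_k)\}$ together with the complete models of $N$. The intersection of a model of $\nu$ with any set satisfies $\nu$. The intersection of two complete models of $N$ satisfies $N$, and by hypothesis it is complete or satisfies $D$.

(2) Let $G_m=N$ and, sharing the node $G_k$,
\[
G_{k-1}=(\vee\ \ \{\wedge\ G_k\ (\vee\ D\ U_{k-1}\ z_k)\}\ \ \{\wedge\ G_k\ z_k'\}\,)\ \equiv\ \{\wedge\ G_k\ \theta_k\}.
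\]
The nodes $G_k$ are semantically Horn by (1), and the nodes $(\vee\ D\ U_{k-1}\ z_k)$ by (\ref{eq:fact}). Every other node is a literal, is negative, or is a conjunction of semantically Horn nodes. The models of $G_0$ were described in (1).
\end{proof}

\subsection{Complexity}

\begin{theorem}\label{th:usat}
If one of the following problems is polynomial, then all three are:
\begin{enumerate}
\item[(1)] USAT;
\item[(2)] deciding the consistency of hereditarily Horn DAGs;
\item[(3)] computing $\Inc(\Sigma)$ for bases $\Sigma$ that have pairwise distinct weights and are equivalent to a base of Horn clauses.
\end{enumerate}
This remains true if the formulas in (3) are disjunctions of conjunctions of at most two literals.
\end{theorem}

\begin{proof}
Let $F$ be a clausal formula with $m$ variables and at most one model. Then $N_F$ has at most one complete model, so Lemma~\ref{le:stair} applies to $N=N_F$ and $D=\bot$. The DAG $G_0$ is consistent iff $F$ is, which reduces (1) to (2).

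Next, list the clauses of $N_F$ followed by $\theta_m,\ldots,\theta_1$, and give them strictly decreasing weights. After Simp, these formulas have the stated form. Every cut is negative or is covered by Lemma~\ref{le:stair}(1). The inconsistency degree is $0$ iff $F$ is consistent, which reduces (1) to (3).

Conversely, assume a polynomial algorithm for USAT, and let $G$ be any semantically Horn DAG. For each $k\le|\mathcal P|$, translate ``$X\models G$ and $|X|\le k$'' into clauses by Tseitin's transformation, which preserves the number of models. Use the algorithm to fix the variables one at a time, and test whether the resulting $X$ satisfies $G$. If $G$ is consistent and $k$ is the cardinality of its least model, the clauses have exactly one model, and it is found. This solves (2). Applied to each cut, it solves (3).
\end{proof}

Let $t$ be the size of the tree obtained by unfolding a DAG of size $s$. By Theorem~\ref{th:find}, problem (2) is solvable in time $O(t\log t)$.

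\begin{corollary}\label{cor:seth}
Unless the randomized Strong Exponential Time Hypothesis fails, problem (2) is not solvable in time $t^{1-\varepsilon}s^{O(1)}$ for any $\varepsilon>0$.
\end{corollary}

\begin{proof}
In the reduction above, $t\le2^m|F|^{O(1)}$. So USAT would be solvable in time $2^{(1-\varepsilon)m}|F|^{O(1)}$. By \cite{CIKP}, the optimal randomized exponents of $k$-SAT and of its restriction to formulas with at most one model have the same limit as $k\to\infty$. The hypothesis states that this limit is $1$.
\end{proof}

The non-clausal form is essential in problem (3).

\begin{proposition}\label{pr:clausal}
Given a base of single clauses with pairwise distinct weights, one can decide in polynomial time whether it is equivalent to a base of Horn clauses. If so, such a base and the inconsistency degree can be computed in polynomial time.
\end{proposition}

\begin{proof}
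Process the clauses by decreasing weight, keeping a set $H$ of Horn clauses equivalent to those processed. Horn clauses are simply added. Let the next clause be $C=(B\to P_1\vee\dots\vee P_k)$, where $B$ is a set of propositions and $k\ge2$.

Suppose that $H\wedge C$ is semantically Horn. If it has models containing $B$, the least one contains some $P_j$. So in any case $H\wedge C\models B\to P_j$ for some $j$. Conversely, this entailment gives $H\wedge C\equiv H\wedge(B\to P_j)$. It holds iff $H\wedge\ell\models B\to P_j$ for every literal $\ell$ of $C$, and these are Horn entailment tests. We replace $C$ by $B\to P_j$ if some $j$ passes, and reject otherwise.
\end{proof}

\subsection{An Unconditional Lower Bound}

Theorem~\ref{th:usat} is evidence that Horn encodings of these DAGs are hard to compute. In fact small ones need not exist.

\begin{theorem}\label{th:daglower}
There are explicit hereditarily Horn DAGs $G$ of arbitrarily large size $s$ such that every Horn encoding of $\Mod(G)$ has size $2^{s^{\Omega(1)}}$.
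\end{theorem}

\begin{proof}
See Section~\ref{sec:app}.
\end{proof}

\subsection{Other Closure Properties}

Let $\Gamma$ be a clone of Boolean operations, that is, a set containing the projections and closed under composition. A formula or DAG is \emph{hereditarily $\Gamma$-closed} if the models of each node are closed under the coordinatewise action of $\Gamma$. Literals have this property iff $\Gamma$ is \emph{idempotent}, meaning that $g(x,\ldots,x)=x$ for all $g\in\Gamma$.

\begin{theorem}\label{th:post}
Let $\Gamma$ be an idempotent clone. The consistency problem for hereditarily $\Gamma$-closed inputs is:
\begin{enumerate}
\item[(1)] NP-complete, for formulas and for DAGs, if $\Gamma$ contains only projections;
\item[(2)] polynomial for formulas, and polynomial for DAGs iff USAT is, if $\Gamma$ is generated by $\wedge$ alone or by $\vee$ alone;
\item[(3)] polynomial, for formulas and for DAGs, in all other cases.
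\end{enumerate}
\end{theorem}

\begin{proof}
See Section~\ref{sec:app}.
\end{proof}

\section{Related and Future Work}\label{sec:related}

\noindent$\Box$ \underline{Disjunctions of Horn formulas.}

The class $\HN_\Sigma$ and non-clausal unit-resolution are due to Imaz \cite{ImazP,ImazH}. Eiter, Ibaraki and Makino \cite{EIM} studied when a disjunction of clausal Horn theories is Horn. They showed that this question is intractable in general, which anticipates Proposition~\ref{pr:recog}, and that the clausal Horn envelope of such a disjunction can be exponentially large. The operator $\env$ is the Horn least upper bound of knowledge compilation \cite{SK}. Fargier and Marquis \cite{FM} studied the closures of the Horn class under disjunction and existential quantification. These closures do not allow further conjunctions above the disjunctions. To our knowledge, the hereditary class has not been considered before.

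\medskip
\noindent$\Box$ \underline{Propagation inside formulas.}

The rules of $\UF$ are familiar. Extracting what all disjuncts have in common is the constructive disjunction of constraint programming \cite{HSD}. Bacchus and Walsh \cite{BW} analyzed when propagation through nested connectives enforces generalized arc-consistency. Related reductions of negation normal forms appear in \cite{Delta}. What we add is completeness for $\HH$ and the near-linear Horn encoding. Tractability without recognition is called permissive in \cite{OPS}.

\medskip
\noindent$\Box$ \underline{Monotone circuits.}

Bessiere et al.\ \cite{BKNW} derived lower bounds for clausal encodings from monotone circuit bounds, and we use the same link. For Theorem~\ref{th:daglower}, the hard function must also meet the intersection condition of Lemma~\ref{le:stair}. We therefore construct pairwise contradictory terms and prove the circuit bound for them. The proof is Razborov's approximation method \cite{Razborov}, with Rossman's robust sunflowers \cite{Rossman} and with positive inputs of bounded independence as in \cite{HR,CKR}. Passing to a sub-family without complementary literals follows \cite{GMR}.

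\medskip
\noindent$\Box$ \underline{Open questions.}

We do not know whether $\HH$ has Horn encodings of linear size, and we have not optimized the exponents in Theorems~\ref{th:succinct} and~\ref{th:daglower}. It would also be interesting to extend Theorem~\ref{th:post} to larger finite domains. In particular, is every tractable constraint language with constants still tractable for trees all of whose sub-formulas are preserved by its polymorphisms?

\section{Conclusions}\label{sec:concl}

For trees, the tractability of Horn-NC bases does not depend on the restriction on signs. It suffices that every sub-formula is semantically Horn. The resulting class is much more succinct, has a complete calculus based on local unit-resolution, and admits an $O(s\log s)$ algorithm for the inconsistency degree. For DAGs, the same condition does not guarantee small Horn encodings and, unless $\mathrm{NP}=\mathrm{RP}$, does not give a polynomial algorithm.

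\section{Proofs of Sections \ref{sec:class} and \ref{sec:dag}}\label{sec:app}

\subsection*{Succinctness and recognition}

Raz and McKenzie \cite{RM} gave functions of $m$ variables that have monotone circuits of polynomial size and require monotone depth $m^{\Omega(1)}$. A monotone formula of size $L$ has a monotone equivalent of depth $O(\log L)$ \cite{Wegener}. So these functions require monotone formulas of size $2^{m^{\Omega(1)}}$.

\begin{proof}[Proof of Theorem~\ref{th:succinct}]
Let $M$ be a polynomial-size monotone circuit for such a function, with inputs $z=(z_1,\ldots,z_m)$. Let $M'$ be a disjoint copy with inputs $z'$ and with $\wedge$ and $\vee$ exchanged. Then $M'(\bar a)=1-M(a)$, where $\bar a$ is the complement of $a\in\{0,1\}^m$.

Treat the gates as propositions. Let $H$ be the conjunction of $b\wedge c\to g$ for each gate $g=b\wedge c$ of $M$, of $b\to g$ and $c\to g$ for each gate $g=b\vee c$, and of the negated output gate. Every model of $H$ has $M(z)=0$. If $M(z)=0$, giving the gates their values satisfies $H$. Define $H'$ from $M'$ in the same way. With a new proposition $A$, put
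\[
\varphi=(\vee\ \ (\vee\ U_m\ H)\ \ \{\wedge\ A\ H'\}\,).
\]
Both disjuncts are Horn-NC, and $\varphi$ has size $m^{O(1)}$.

\smallskip
$\bullet$ \emph{$\varphi\in\HH$.} The only case to check is the intersection of a model of $H$ with a model of $\{\wedge\ A\ H'\}$. By monotonicity, it has $M(z)=M'(z')=0$. If it were complete, then $z'\ge\bar z$ and $M'(z')\ge1-M(z)=1$. So it satisfies $U_m$.

\smallskip
$\bullet$ \emph{Lower bound.} Let $\psi\equiv\varphi$ be Horn-NC, and let $cl(\psi)$ be the conjunction of Horn clauses obtained from it by distributivity. Let $W$ consist of $A$ and the gates of $M'$. Define a substitution $\rho$ on literals as follows. It keeps each $\neg z_j$, sends each $\neg z_j'$ and each positive literal in $W$ to $\bot$, and sends all other literals to $\top$.

Distributivity is valid whatever stands at the leaves, so $\rho(\psi)\equiv\rho(cl(\psi))$. Hence $\rho(\psi)$ is false at $z=a$ iff $cl(\psi)$ has a clause whose literals all lie in
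\[
\Lambda_a=\{\neg z_j:a_j=1\}\cup\{\neg z_1',\ldots,\neg z_m'\}\cup W .
\]

Suppose that $M(a)=0$. Set $z=a$, make all $z_j'$ true, give the gates of $M$ their values and make everything else false. This model of $\varphi$ falsifies all of $\Lambda_a$. So there is no such clause.

Suppose that $M(a)=1$. Let $I$ have $z=a$, $z'=\bar a$ and everything else false. It falsifies $\varphi$, hence some clause $C$ of $cl(\psi)$. The negative literals of $C$ lie in $\Lambda_a$. Obtain $J$ from $I$ by adding $A$ and the gates of $M'$ that are true on $\bar a$. Since $M'(\bar a)=0$, $J$ satisfies $\varphi$ and hence $C$. So $C$ has a positive literal in $J\setminus I\subseteq W$. Being Horn, it has no other, and $C\subseteq\Lambda_a$.

Thus De Morgan's laws turn $\neg\rho(\psi)$ into a monotone formula for $M$ that is no larger than $\psi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:recog}]
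Non-membership is witnessed by a sub-formula and two of its models. For hardness, take a clausal formula $F$, new propositions $A,B$, and
\[
(\vee\ U_m\ \{\wedge\ A\ N_F\}\ \{\wedge\ B\ N_F\}).
\]
All proper sub-formulas are Horn-NC. If $F$ is inconsistent, this formula is equivalent to $U_m$. Otherwise $N_F$ has a complete model $X$ with $A,B\notin X$. Then $X\cup\{A\}$ and $X\cup\{B\}$ are models, and $X$ is not.
\end{proof}

\subsection*{Horn encodings of DAGs}

We use two standard tools.
\begin{itemize}
\item \emph{Weil's bound} \cite[Theorem 5.38]{LN}. Let $\mathbb F$ be a finite field of characteristic $q$, with trace $\mathrm{Tr}:\mathbb F\to\mathbb F_q$, and let $e(a)=\exp(2\pi i a/q)$. If $g\in\mathbb F[u]$ has degree $d$ with $1\le d<q$, then $|\sum_{u\in\mathbb F}e(\mathrm{Tr}\,g(u))|\le(d-1)\sqrt{|\mathbb F|}$.
\item \emph{Janson's inequality} \cite[Theorem 2.14]{JLR}. For a family of non-empty sets, let $\mu=\sum_A2^{-|A|}$. Let $\Delta=\sum2^{-|A\cup B|}$, summed over all ordered pairs of intersecting members, including $A=B$. A uniformly random set contains no member with probability at most $\exp(-\mu^2/(2\Delta))$.
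\end{itemize}

Let $q$ be a sufficiently large prime, $r=\lfloor q^{1/3}\rfloor$, $\mathbb F=\mathbb F_{q^6}$ and $n=q^6-1$. Take a variable $x_u$ for each non-zero $u\in\mathbb F$. A \emph{term} is a set of literals over these variables with no complementary pair, and an \emph{assignment} is a term of size $n$. For each \emph{seed} $\sigma\in\mathbb F^{2r}$ put
\[
p_\sigma(u)=u^{2r+1}+\sum_{i=1}^{2r}\sigma_iu^i,\qquad
\tau_\sigma=\{x_u:\mathrm{Tr}\,p_\sigma(u)=1\}\cup\{\neg x_u:\mathrm{Tr}\,p_\sigma(u)=0\},
\]
where $u$ ranges over the non-zero elements.

\begin{lemma}\label{le:terms}
\begin{enumerate}
\item[(1)] If $\sigma\neq\sigma'$, then $\tau_\sigma\cup\tau_{\sigma'}$ contains a complementary pair.
\item[(2)] At most half of the assignments contain some $\tau_\sigma$.
\item[(3)] A term of size $j\le2r$ is contained in $\tau_\sigma$ for a fraction $q^{-j}$ of the seeds.
\end{enumerate}
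\end{lemma}

\begin{proof}
For $(\lambda,\lambda')\in\mathbb F_q^2\setminus\{(0,0)\}$, the polynomial $\lambda p_\sigma+\lambda'p_{\sigma'}$ is non-zero, has no constant term, and has degree at most $2r+1<q$. By Weil's bound, the number of $u$ with $\mathrm{Tr}\,p_\sigma(u)=0$ and $\mathrm{Tr}\,p_{\sigma'}(u)=1$ is
\[
q^{-2}\sum_{\lambda,\lambda'}e(-\lambda')\sum_{u\in\mathbb F}e\big(\mathrm{Tr}(\lambda p_\sigma(u)+\lambda'p_{\sigma'}(u))\big)\ \ge\ q^4-2rq^3\ \ge\ q^4/2 .
\]
These $u$ are non-zero, which proves (1). The count also gives $|\tau_\sigma|\ge q^4/2$, so the fraction in (2) is at most $q^{12r}2^{-q^4/2}\le1/2$. Finally, by the Vandermonde determinant, the values of $p_\sigma$ at up to $2r$ distinct non-zero points are independent and uniform for a random seed. The trace is linear and onto, and (3) follows.
\end{proof}

The next lemma adapts the robust sunflower lemma of \cite{Rossman} to terms.

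\begin{lemma}\label{le:sunflower}
Let $1\le j\le2r$ and let $\mathcal F$ be a family of more than $(q/4)^j$ terms of size $j$. Some member has a proper subset $K$ with the following property: a random assignment contains $K$ but no member of $\mathcal F$ with probability at most $\varepsilon=\exp(-q/(128r))$.
\end{lemma}

\begin{proof}
Let $\kappa=q/8$, so that $\kappa\ge2j$. By averaging, some assignment contains more than $\kappa^j$ members. Keep only those. After complementing variables, we may assume that all their literals are positive.

Choose $K$ maximal such that $\mathcal F_K=\{A\setminus K:K\subseteq A\in\mathcal F\}$ has more than $\kappa^{j-|K|}$ members. The empty set has this property, and any set that has it satisfies $|K|<j$. By maximality, a non-empty set $Z$ lies in at most a fraction $\kappa^{-|Z|}$ of the members of $\mathcal F_K$. Grouping the pairs of $\mathcal F_K$ by their first member and their intersection $Z$, we obtain
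\[
\Delta\le\mu^2\sum_{i\ge1}\binom ji(2/\kappa)^i\le\mu^2(\exp(2j/\kappa)-1)\le4j\mu^2/\kappa .
\]
So a random assignment contains no member of $\mathcal F_K$ with probability at most $\exp(-\kappa/(8j))\le\varepsilon$. An assignment containing $K$ and a member of $\mathcal F_K$ contains a member of $\mathcal F$.
\end{proof}

\begin{lemma}\label{le:monotone}
Let $C$ be a monotone circuit with binary gates whose $2n$ inputs describe a set of literals. If $C$ accepts every $\tau_\sigma$ and rejects at least half of the assignments, then it has at least $4^r$ gates.
\end{lemma}

\begin{proof}
A family of terms \emph{accepts} a set if some member is contained in that set. We give each node of $C$ a family of terms of size at most $r$, with at most $(q/4)^j$ terms of size $j$ for each $j\ge1$. The input for $\ell$ receives $\{\{\ell\}\}$, the constant $0$ receives $\emptyset$, and the constant $1$ receives $\{\emptyset\}$. At a gate we proceed in three steps.
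\begin{enumerate}
\item[(1)] At an $\vee$-gate, take the union of the families of the children. At an $\wedge$-gate, take those unions of one member from each family that are terms. Keep only the minimal members.
\item[(2)] While there are more than $(q/4)^j$ members of some size $j\ge1$, apply Lemma~\ref{le:sunflower} to them, delete all supersets of $K$ and insert $K$.
\item[(3)] Delete the members of size greater than $r$.
\end{enumerate}

On inputs that are terms, step (1) computes exactly the disjunction or conjunction of the two families.

Step (2) only enlarges the collection of accepted sets. It keeps the family an antichain, so each inserted $K$ was not accepted before and stays accepted during the loop. Hence there are at most $(2n+1)^{2r}$ iterations. The fraction of assignments that become accepted is at most $(2n+1)^{2r}\varepsilon$. This is below $4^{-r}/3$, because $r\log n=o(q/r)$.

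Step (3) only shrinks the collection of accepted sets. By Lemma~\ref{le:terms}(3), it loses $\tau_\sigma$ for at most a fraction $\sum_{j>r}4^{-j}=4^{-r}/3$ of the seeds.

Let $C$ have $g$ gates. Since $C$ is monotone, an assignment rejected by $C$ and accepted by the output family was gained at some gate. Likewise, a term $\tau_\sigma$ not accepted by the output family was lost at some gate. If the output family contains the empty term, it accepts every assignment, and $g\,4^{-r}/3\ge1/2$. Otherwise it accepts $\tau_\sigma$ for at most a fraction $\sum_{j\ge1}4^{-j}=1/3$ of the seeds, and $g\,4^{-r}/3\ge2/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:daglower}]
Code the seeds injectively by strings of $m=12r\lceil\log_2q\rceil$ bits. Let the circuit $F$ accept the codes of seeds. For each of the $2n$ literals $\ell$, let $F_\ell$ accept the codes of the seeds $\sigma$ with $\ell\notin\tau_\sigma$. These circuits can be built in time $q^{O(1)}$. With a new proposition $w_\ell$ for each $\ell$, define the negative DAGs
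\[
N=N_F\wedge\bigwedge_\ell(\neg w_\ell\vee N_{F_\ell}),\qquad
D=\bigvee_{u\neq0}(\neg w_{x_u}\wedge\neg w_{\neg x_u}).
\]
For a set $L$ of literals, let $W(L)=\{w_\ell:\ell\notin L\}$. The complete models of $N$ are the unions of the double-rail code of a seed $\sigma$ with a subset of $W(\tau_\sigma)$. By Lemma~\ref{le:terms}(1), the intersection of two such models with different seeds satisfies $D$. So Lemma~\ref{le:stair} gives a hereditarily Horn DAG $G=G_0$ of size $s=q^{O(1)}$.

Let $\Phi(L)=1$ iff some model of $G$ contains $W(L)$. Clearly $\Phi(\tau_\sigma)=1$ for every seed. If $L$ is an assignment, no superset of $W(L)$ satisfies $D$. A model containing $W(L)$ must then be complete, and its seed satisfies $\tau_\sigma\subseteq L$. By Lemma~\ref{le:terms}(2), $\Phi$ rejects at least half of the assignments.

Let $E$ be a Horn encoding of $\Mod(G)$ of size $S$. Then $\Phi(L)=0$ iff forward chaining in $E$ from $W(L)$ reaches a contradiction. At most $S$ rounds are needed, so this event is computed by a monotone circuit with $O(S^2)$ gates from the inputs ``$\ell\notin L$''. Exchanging $\wedge$ with $\vee$, and $0$ with $1$, gives a monotone circuit for $\Phi$. By Lemma~\ref{le:monotone}, $S=\Omega(2^r)=2^{s^{\Omega(1)}}$.
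\end{proof}

\subsection*{Other closure properties}

\begin{proof}[Proof of Theorem~\ref{th:post}]
In case (1), every input qualifies. Case (2) follows from Theorems~\ref{th:find} and~\ref{th:usat}, after complementing all literals if the generator is $\vee$.

By Post's classification \cite{Post}, every other idempotent clone contains the majority operation, $x\oplus y\oplus z$, $x\wedge(y\vee z)$ or $x\vee(y\wedge z)$. The last case is dual to the third. In each of the first three, we process the DAG from the leaves up.

\smallskip
$\bullet$ \emph{Majority.} Each node is equivalent to the set of clauses with at most two literals that it entails \cite{Schaefer}. At a disjunction, this set is the intersection of the sets of the children. At a conjunction, it is computed from their union by 2-SAT tests.

\smallskip
$\bullet$ $x\oplus y\oplus z$. The models of each node form an affine space over $\mathbb F_2$, possibly empty. At a conjunction we intersect the spaces. At a disjunction the union is affine, so it equals its affine hull. Gaussian elimination computes both.

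\smallskip
$\bullet$ $x\wedge(y\vee z)$. Taking $y=z$ shows that each node $v$ is semantically Horn. Let $c_v(X)$ be its least model containing $X$, or $\infty$ if there is none. If two models $Y,Z$ lie inside a model $W$, then $Y\cup Z=W\cap(Y\cup Z)$ is a model. Therefore
\begin{equation}\label{eq:union}
c_v(X)\neq\infty\quad\text{implies}\quad c_v(X)=c_v(\emptyset)\cup\bigcup_{P\in X}c_v(\{P\}).
\end{equation}
We compute $c_v(B)$ for all nodes $v$ and all $B$ with $|B|\le1$. Leaves are immediate. At a disjunction, $c_v(B)$ is the intersection of the values at the children.

At a conjunction, start from $X=B$ and repeatedly add $c_u(\emptyset)$ and $c_u(\{P\})$, for all children $u$ and all $P\in X$. If one of these is $\infty$, so is $c_v(B)$. Otherwise $X$ stabilizes, and it lies inside every model of $v$ containing $B$. If such a model exists, (\ref{eq:union}) gives $c_u(X)=X$ for every child $u$. So we evaluate $v$ at $X$, and obtain $c_v(B)=X$ if it is true and $c_v(B)=\infty$ if not.

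The DAG is consistent iff $c_v(\emptyset)\ne\infty$ at its root.
\end{proof}

\end{document}
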